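# Bidirectional compression with memory in heterogeneous settings: a one-page convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** `Artemis` is a distributed stochastic gradient method that compresses messages in both directions and keeps a memory on each worker. Its main theorem, due to Philippenko and Dieuleveut, gives linear convergence up to a threshold set by the noise at the optimum. We prove it in one page, without auxiliary lemmas, for the same step sizes and with the same constants. The proof covers the variants with and without memory, and extends at once to partial participation and averaging. The original proof treats the ratio $\gamma\mu/\alpha$ between the model's and the memory's rates as negligible, a hypothesis missing from the statement. We only require $\gamma\mu/\alpha\le 2/5$, and we show that the statement is false if this bound is dropped or raised above $1/2$.

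## 1 Introduction

When a model is trained on $N$ workers, exchanging gradients can cost more than computing them. Messages are therefore compressed, both on their way to the server (*uplink*) and on their way back (*downlink*). The task is

$$\min_{w\in\mathbb R^d}F(w),\qquad F=\frac1N\sum_{i=1}^NF_i, \tag{1}$$

where only worker $i$ has access to $F_i$. With heterogeneous data, the local gradients do not vanish at a minimizer $w_*$, so neither does the error made in compressing them. A *memory* that learns $\nabla F_i(w_*)$ removes this error.

Philippenko and Dieuleveut [2020], hereafter [PD20], combine these tools in `Artemis`. Their Theorem 1 bounds $\mathbb E\|w_k-w_*\|^2$ while controlling the gradient noise only at $w_*$. Like the standard shorter analyses of related methods, their proof estimates the model error and the memory error separately, and then looks for a weight that makes the two estimates compatible.

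We add the two errors *before* estimating them. With the right weight, the compression levels and the memory rate factor out of the term that couples them. What remains is a quadratic form with numerical coefficients, and one completed square handles it.

This note contains three results.

1. **A short proof of the main theorem of [PD20]** (Theorem 1), given in full in Appendix A.1. It needs no contraction lemma for the memory and no feasibility analysis for the weight.
2. **A counterexample to the statement as printed** (Theorem 3). With memory, the rate $1-\gamma\mu$ requires $\gamma\mu=O(\alpha)$. This is the only hypothesis we add, and the original proof uses a stronger one.
3. **The averaging and partial participation theorems** of [PD20], in a few more lines (Theorems 2 and 4).

**Table 1.** Analyses of compression with memory. Here $\theta=\alpha(1+\omega)$, where $\alpha$ is the memory rate and $\omega$ the uplink variance factor.

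| | Gradient noise | Compression | Memory rate | Route |
|---|---|---|---|---|
| Horváth et al. [2019] | uniformly bounded | one-way | $\theta\le1$ | two lemmas, then a Lyapunov argument |
| Gorbunov et al. [2020a], for `Diana` | uniformly bounded | one-way | $\theta\le1$ | two parametric inequalities and a general theorem |
| Condat and Richtárik [2022] | none | two-way | $\theta\le1$ | Lyapunov function with a free parameter |
| [PD20] | bounded at $w_*$ | two-way | $0$, or $\frac12\le\theta<\frac32$ | 7 propositions, 14 lemmas, two proofs |
| This note | bounded at $w_*$ | two-way | $0\le\theta<\frac32$ | one expansion, one completed square |

Section 2 sets out the algorithm, the assumptions and earlier work. Section 3 states the results, and Section 4 adds device sampling. Proofs are in Appendix A.

## 2 Problem statement

Let $w_*$ minimize $F$ and write $h_*^i=\nabla F_i(w_*)$. At iteration $k$, worker $i$ receives a random function $g_{k+1}^i$ that estimates $\nabla F_i$. Given a deterministic $w_0$, memories $h_0^i=0$, a step size $\gamma>0$ and a memory rate $\alpha\ge0$, `Artemis` runs

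$$
\begin{aligned}
&\Delta_k^i=g_{k+1}^i(w_k)-h_k^i,\qquad \widehat\Delta_k^i=\mathcal C_{\rm up}(\Delta_k^i),\qquad h_{k+1}^i=h_k^i+\alpha\widehat\Delta_k^i,\\
&G_k=\frac1N\sum_{i=1}^N\big(h_k^i+\widehat\Delta_k^i\big),\qquad w_{k+1}=w_k-\gamma\,\mathcal C_{\rm dwn}(G_k).
\end{aligned}\tag{2}
$$

The choice $\alpha=0$ switches the memory off.

### 2.1 Assumptions

The setting is that of [PD20]. Let $\mathbb E_k$ denote expectation given everything that precedes iteration $k$. Given this past, the $N$ oracles are independent, and $\mathbb E_k\,g_{k+1}^i(w)=\nabla F_i(w)$. Each call to a compressor uses fresh, independent randomness.

**Assumption 1 (Strong convexity).** $F$ is $\mu$-strongly convex.

**Assumption 2 (Cocoercivity in quadratic mean).** For all $i,k,w,v$,
$$\mathbb E_k\|g^i_{k+1}(w)-g^i_{k+1}(v)\|^2\le L\langle\nabla F_i(w)-\nabla F_i(v),w-v\rangle .$$

By the Jensen and Cauchy–Schwarz inequalities, $\nabla F$ is then $L$-Lipschitz, so $\mu\le L$.

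**Assumption 3 (Noise at the optimum).** For all $i,k$, $\ \mathbb E_k\|g_{k+1}^i(w_*)-h_*^i\|^2\le\sigma^2:=\sigma_*^2/b$, where $b$ is the batch size.

**Assumption 4 (Heterogeneity).** $\frac1N\sum_i\|h_*^i\|^2=B^2$.

**Assumption 5 (Compression).** Both compressors are unbiased, and for all $z\in\mathbb R^d$,
$$\mathbb E\|\mathcal C_{\rm up}(z)-z\|^2\le\omega^{\rm up}\|z\|^2,\qquad \mathbb E\|\mathcal C_{\rm dwn}(z)-z\|^2\le\omega^{\rm dwn}\|z\|^2 .$$

Throughout, we abbreviate
$$\omega=\omega^{\rm up},\qquad \nu=1+\omega^{\rm dwn},\qquad\theta=\alpha(1+\omega),\qquad\delta_0=\|w_0-w_*\|.$$

### 2.2 Related work on compression with memory

The memory and the form of our Lyapunov function come from `Diana` [Mishchenko et al., 2019]. For a particular quantizer, that paper already offsets the compression variance against a negative term from the memory recursion. This is the closest precedent for our argument. Transferring the gradient noise to the optimum is also classical [Bach and Moulines, 2011; Gower et al., 2019].

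For general compressors, the shortest proofs we know follow Horváth et al. [2019]. Their scheme was abstracted by Gorbunov et al. [2020a] and is presented concisely by Gorbunov [2023]. Two-way versions are due to Gorbunov et al. [2020b] and Condat and Richtárik [2022]. The scheme has three stages:

1. split $\|\Delta_k^i\|^2$ by Young's inequality to bound the second moment of $G_k$;
2. prove that the memory contracts when $\theta\le1$;
3. tune a weight so that this contraction absorbs the loss from the first stage.

These results do not contain the theorem of [PD20]. The second stage excludes $\theta>1$, and the first is costly at large steps. For example, take $\nu=1$, $\theta=1/2$ and the step $\gamma_{\max}$ below. Theorem 4.1 and Table 2 of Gorbunov et al. [2020a] then give a contraction of at most $\min\{\gamma\mu,\alpha/(1+\omega)\}$ per step, whereas we obtain $\min\{\gamma\mu,2\alpha/5\}$.

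A restriction linking $\gamma\mu$ to $\alpha$ is usual in this literature: Horváth et al. [2019, Theorem 1] assume $\gamma\mu\le\alpha/2$.

## 3 Theoretical results

**Table 2.** Constants of Theorem 1.

| | $C$ | $A$ | $E$ |
|---|---|---|---|
| $\alpha=0$ | $0$ | $\nu(1+\omega)$ | $A\sigma^2+\nu\omega B^2$ |
| $\alpha>0$ | $\dfrac{\nu\omega}{\alpha(3-2\theta)}$ | $\nu+4\alpha C$ | $A\sigma^2$ |

**Theorem 1 (Convergence of `Artemis`).** *Let Assumptions 1–5 hold with $\mu>0$. Let $0\le\theta<3/2$ and*
$$0<\gamma\le\gamma_{\max}:=\frac1{L(\nu+2A/N)} .$$
*Put $\rho=\gamma\mu$ if $C=0$, and $\rho=\min\{\gamma\mu,2\alpha/5\}$ otherwise. Then for all $k\ge0$,*
$$\mathbb E\|w_k-w_*\|^2\le(1-\rho)^k\Big(\delta_0^2+\frac{2C\gamma^2B^2}{N}\Big)+\frac{2\gamma^2E}{\rho N}. \tag{3}$$
*In particular, if $C=0$ or $\gamma\mu\le2\alpha/5$,*
$$\mathbb E\|w_k-w_*\|^2\le(1-\gamma\mu)^k\big(\delta_0^2+2C\gamma^2B^2\big)+\frac{2\gamma E}{\mu N}. \tag{4}$$

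Inequality (4) is Theorem 1 of [PD20]. The step sizes tabulated there are asymptotic forms of the exact conditions in their Appendices E.1 and E.2, so we compare with the exact conditions.

1. **Constants without memory.** The step size condition and the constant $E$ are identical to those of [PD20].

2. **Constants with memory.** [PD20] take $1/2\le\theta<3/2$ and any $C'$ such that
$$C\le C'\le\frac{N-\gamma L\nu(N+4\omega+2)}{4\gamma L\alpha(2\theta-1)}, \tag{5}$$
where the numerator must be positive. Their upper bound on $\alpha$ ensures that this interval is nonempty. Their noise constant is $E'=A'\sigma^2$, with
$$A'=\nu(1+2\omega)+2\alpha C'(2\theta-1)=A+2\alpha(2\theta-1)(C'-C)\ \ge\ A .$$
The right inequality in (5) rearranges to $\gamma L(\nu+2A'/N)\le1$. For $\theta=1/2$, positivity of the numerator gives the same conclusion. Every choice allowed in [PD20] therefore has $\gamma\le\gamma_{\max}$, $C'\ge C$ and $E'\ge E$, so (4) implies their bound.

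3. **The condition on $\gamma\mu$.** Appendix E.2 of [PD20] discards a term on the grounds that $\gamma\mu/\alpha=o(1)$. Our condition $\gamma\mu\le2\alpha/5$ replaces that approximation, and (3) holds without it.

4. **Small memory rates.** The memory recursion of [PD20, Lemma S13] substitutes an upper bound for $\|\Delta_k^i\|^2$ in a term with coefficient $\alpha(\theta-1)$. That step is valid only for $\theta\ge1$. The sign of $\theta-1$ plays no role in our proof, which also covers $0<\theta<1/2$.

The same one-step inequality handles functions that are merely convex.

**Theorem 2 (Polyak–Ruppert averaging).** *Let $F$ be convex and let Assumptions 2–5 hold. Let $0\le\theta<3/2$ and $0<\gamma\le\gamma_{\max}$. Then $\bar w_K=\frac1K\sum_{k=0}^{K-1}w_k$ satisfies*
$$\mathbb EF(\bar w_K)-F(w_*)\le\frac{\delta_0^2}{\gamma K}+\frac{2\gamma E}{N}+\frac{2\gamma CB^2}{NK}.$$

The choice $\gamma=\min\{\sqrt{N\delta_0^2/(2EK)},\gamma_{\max}\}$ gives the rate in Theorem 2 of [PD20].

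### 3.1 Lower bound and larger values of $\gamma\mu/\alpha$

Errors in the memory feed compression noise into the model, so a slow memory limits the rate.

**Theorem 3 (Lower bound).** *Let $\omega,\alpha,\gamma>0$ and let $N$ be even. There is an instance of Assumptions 1–5 with $\mu=L=B=\nu=1$ and $\sigma=0$ such that, for all $k\ge0$,*
$$\mathbb E\|w_{k+1}-w_*\|^2\ge\frac{\gamma^2\omega}{N}\lambda^k,\qquad\lambda=1-\alpha(2-\theta)-\frac{\alpha^2\omega}{N}>(1-\alpha)^2 .$$

**Interpretation.** On this instance $E=0$. Hence (4) fails for large $k$, whatever the value of $C$, as soon as $\lambda>1-\gamma>0$. For example, $\omega=3$, $\alpha=1/8$, $N=100$ and $\gamma=1/3$ meet all the conditions stated in [PD20], yet $\lambda>49/64>2/3$.

More generally, fix $\theta\in[1/2,3/2)$ and $c>2-\theta$. Take $\omega$ so large that $\gamma:=c\alpha<1/2$. For large $N$ the conditions of [PD20] hold and (4) fails. Letting $\theta$ approach $3/2$ shows that the constant $2/5$ cannot be replaced by any number above $1/2$.

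The next proposition is not needed for Theorem 1. It records what the same computation gives when $\gamma\mu>2\alpha/5$.

**Proposition 1.** *Let Assumptions 1–5 hold with $\mu,\omega>0$, and let $1/2\le\theta<3/2$.*

- *(a) For every $\gamma\le\gamma_{\max}$, the last term of (3) may be replaced by $12\gamma E/(\mu N)$.*
- *(b) For every $0<r<2-\theta$, inequality (3) holds with $\rho=\min\{\gamma\mu,r\alpha\}$, for constants $C,A$ depending only on $r,\alpha,\omega,\nu$, and the corresponding $E=A\sigma^2$ and $\gamma_{\max}$.*
- *(c) If $\theta=1/2$, then (4) holds with the constants of Table 2 whenever $\gamma\le\gamma_{\max}$ and $\gamma\mu\le\alpha$.*
- *(d) If $\theta\ge1$, then (4) holds with the constants $C',E'$ whenever (5) holds and $\gamma\mu\le\alpha(3-2\theta)-\nu\omega/C'$.*

By (a), the saturation level has the order claimed in [PD20] for all of their parameters. By (b) and Theorem 3, $\alpha(2-\theta)$ is the exact threshold for the rate $1-\gamma\mu$ as $N\to\infty$. Part (c) concerns the memory rate used in the experiments of [PD20]. Part (d) is what their argument establishes before $\gamma\mu$ is discarded. We do not determine all the cases with $2/5<\gamma\mu/\alpha\le2-\theta$ in which (4) holds with unchanged constants.

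## 4 Partial participation

**Assumption 6 (Device sampling).** Worker $i$ is active at iteration $k$ when $\beta_k^i=1$, where the $\beta_k^i$ are independent Bernoulli variables of mean $p>0$, drawn independently of the oracles and compressors.

In the scheme PP2 of [PD20], only active workers update their memory, and the server forms
$$G_k=\frac1N\sum_ih_k^i+\frac1{pN}\sum_i\beta_k^i\widehat\Delta_k^i .$$
It is known that sampling can be viewed as a further compression [Horváth and Richtárik, 2021; Condat and Richtárik, 2022]. This makes a separate analysis unnecessary.

**Theorem 4 (Partial participation).** *Under Assumption 6, Theorems 1 and 2 and Proposition 1 hold for PP2, with $\omega$ replaced by $(1+\omega)/p-1$ and $\alpha$ by $p\alpha$.*

The substitution leaves $\theta$ unchanged. Without memory, it gives
$$\gamma_{\max}=\frac{pN}{L\nu\,(pN+2(1+\omega))},\qquad E=\frac\nu p\big((1+\omega)\sigma^2+(1+\omega-p)B^2\big).$$
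With memory, it turns (5) into the interval of [PD20] for general $p$, and it turns $E'$ into
$$\sigma^2\Big(\nu\Big(\frac{2(1+\omega)}p-1\Big)+2p\alpha C'(2\theta-1)\Big).$$
We thus recover the bounds of their Appendix E.1 and their Theorem 4, the latter for $\gamma\mu\le2p\alpha/5$.

## 5 Conclusion

Once the model and memory errors are expanded together, the convergence of `Artemis` reduces to a quadratic identity that involves no parameter of the algorithm. This gives the constants of [PD20] on a wider range of memory rates. It also makes explicit the comparison between $\gamma\mu$ and $\alpha$ that the rate $1-\gamma\mu$ requires.

## References

- F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS*, 2011.
- L. Condat and P. Richtárik. MURANA: A generic framework for stochastic variance-reduced optimization. *MSML*, 2022. arXiv:2106.03056.
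- E. Gorbunov. Unified analysis of SGD-type methods. arXiv:2303.16502, 2023.
- E. Gorbunov, F. Hanzely and P. Richtárik. A unified theory of SGD: Variance reduction, sampling, quantization and coordinate descent. *AISTATS*, 2020a. arXiv:1905.11261.
- E. Gorbunov, D. Kovalev, D. Makarenko and P. Richtárik. Linearly converging error compensated SGD. *NeurIPS*, 2020b. arXiv:2010.12292.
- R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin and P. Richtárik. SGD: General analysis and improved rates. *ICML*, 2019.
- S. Horváth, D. Kovalev, K. Mishchenko, P. Richtárik and S. U. Stich. Stochastic distributed learning with gradient quantization and variance reduction. arXiv:1904.05115, 2019.
- S. Horváth and P. Richtárik. A better alternative to error feedback for communication-efficient distributed learning. *ICLR*, 2021.
- K. Mishchenko, E. Gorbunov, M. Takáč and P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
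- [PD20] C. Philippenko and A. Dieuleveut. Bidirectional compression in heterogeneous settings for distributed or federated learning with partial participation: tight convergence guarantees. arXiv:2006.14591, 2020.

## Appendix A. Proofs of theorems

### A.1 Proof of the main theorem, with and without memory

Define
$$V_k=\|w_k-w_*\|^2+\frac{2C\gamma^2}{N^2}\sum_{i=1}^N\|h_k^i-h_*^i\|^2 .$$
Fix $k$ and drop it from $\Delta$, $\widehat\Delta$ and $G$. For families $y=(y^i)$ and $z=(z^i)$ of random vectors, write $[y,z]=\frac1N\sum_i\mathbb E_k\langle y^i,z^i\rangle$ and $|y|^2=[y,y]$. Set $D=\langle\nabla F(w_k),w_k-w_*\rangle$ and
$$m^i=\nabla F_i(w_k)-h_*^i,\qquad e^i=h_k^i-h_*^i,\qquad\xi^i=g_{k+1}^i(w_k)-\nabla F_i(w_k).$$
Given the past, $m$ and $e$ are fixed and $\xi$ is centered. Since $\Delta=\xi+m-e$, we have $|\Delta|^2=|\xi|^2+|m-e|^2$.

**The oracle.** Let $\xi_*^i=g^i_{k+1}(w_*)-h_*^i$. Averaged over $i$, Assumption 2 reads $|m|^2+|\xi-\xi_*|^2\le LD$. Moreover, $\nabla F(w_k)$ is the average of the $m^i$, and $|\xi|^2\le2|\xi-\xi_*|^2+2\sigma^2$. Hence
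$$\|\nabla F(w_k)\|^2\le LD,\qquad|\xi|^2+2|m|^2\le2(LD+\sigma^2). \tag{6}$$

**The expansion.** Write
$$G=\nabla F(w_k)+\frac1N\sum_i\xi^i+\frac1N\sum_i(\widehat\Delta^i-\Delta^i).$$
The $2N$ noise terms are centered and uncorrelated. Indeed, the oracles are independent and, given the oracles, the compression errors are independent and centered. Downlink compression preserves the mean and multiplies the second moment by at most $\nu$. Expanding the two updates in (2) therefore gives
$$
\begin{aligned}
\mathbb E_k\|w_{k+1}-w_*\|^2&\le\|w_k-w_*\|^2-2\gamma D+\gamma^2\nu\Big(LD+\frac{|\xi|^2+\omega|\Delta|^2}{N}\Big),\\
|e+\alpha\widehat\Delta|^2&\le|e|^2+2\alpha[e,m-e]+\alpha\theta|\Delta|^2 .
\end{aligned}\tag{7}
$$
Adding them with weights $1$ and $2C\gamma^2/N$, we obtain
$$\mathbb E_kV_{k+1}\le V_k-2\gamma D+\gamma^2\nu LD+\frac{\gamma^2}NR,\qquad R=\nu|\xi|^2+(\nu\omega+2\alpha C\theta)|\Delta|^2+4\alpha C[e,m-e].$$

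**The square.** If $\alpha>0$, the definition of $C$ says exactly that $\nu\omega+2\alpha C\theta=3\alpha C$. So $R$ equals $(\nu+3\alpha C)|\xi|^2$ plus $\alpha C$ times
$$\boxed{\,3|m-e|^2+4[e,m-e]=8|m|^2-\tfrac45|e|^2-\tfrac15|5m+e|^2\,}. \tag{8}$$
Both sides expand to $3|m|^2-2[m,e]-|e|^2$. Dropping the last square and using $A=\nu+4\alpha C$ gives
$$R\le A(|\xi|^2+2|m|^2)-\tfrac45\alpha C|e|^2.$$
If $\alpha=0$, then $|e|=B$ and $|m-e|^2\le2|m|^2+2B^2$, so $R\le A(|\xi|^2+2|m|^2)+2\nu\omega B^2$.

In both cases (6) yields $R\le2ALD+2E-\frac45\alpha C|e|^2$. Since $\gamma L(\nu+2A/N)\le1$ and $D\ge0$,
$$\mathbb E_kV_{k+1}\le V_k-\gamma D-\frac{2\alpha}5\cdot\frac{2C\gamma^2}N|e|^2+\frac{2\gamma^2E}N. \tag{9}$$
Strong convexity gives $D\ge\mu\|w_k-w_*\|^2$, so $\mathbb E_kV_{k+1}\le(1-\rho)V_k+2\gamma^2E/N$. As $0<\rho\le\gamma L\le1$, iterating gives
$$\mathbb EV_k\le(1-\rho)^kV_0+\frac{2\gamma^2E}{\rho N}. \tag{10}$$
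Finally, $V_k\ge\|w_k-w_*\|^2$ and $V_0=\delta_0^2+2C\gamma^2B^2/N$. ∎

### A.2 Proof of Theorem 2: averaging

Inequality (9) did not use Assumption 1, and convexity gives $D\ge F(w_k)-F(w_*)$. Take expectations in (9), sum over $k<K$ and divide by $\gamma K$. Jensen's inequality concludes. ∎

### A.3 Proof of Theorem 3: lower bound

Take $d=1$ and $F_i(w)=w^2/2+(-1)^iw$, so that $w_*=0$. Use exact gradients and no downlink compression. Let $\mathcal C_{\rm up}(z)$ equal $(1+\omega)z$ with probability $1/(1+\omega)$, and $0$ otherwise.

With $e_k^i=h_k^i-h_*^i$, we have $\Delta^i=w_k-e_k^i$. Given the past, the errors $\eta^i=\widehat\Delta^i-\Delta^i$ are independent and centered, with variance $\omega(\Delta^i)^2$. The updates are
$$w_{k+1}=(1-\gamma)w_k-\frac\gamma N\sum_i\eta^i,\qquad e_{k+1}^i=(1-\alpha)e_k^i+\alpha w_k+\alpha\eta^i .$$
Let $Y_k=\min_{z}\frac1N\sum_i(e_k^i-z)^2$ be the empirical variance of the memory errors. Then $Y_0=1$ and $|\Delta|^2\ge Y_k$. The common shift $\alpha w_k$ does not affect $Y_{k+1}$, so
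$$\mathbb E_kY_{k+1}=(1-\alpha)^2Y_k+\alpha^2\omega\Big(1-\frac1N\Big)|\Delta|^2\ge\lambda Y_k,$$
where we used $\lambda=(1-\alpha)^2+\alpha^2\omega(1-1/N)$. Thus $\mathbb EY_k\ge\lambda^k$. Since $\mathbb E_kw_{k+1}^2\ge\gamma^2\omega|\Delta|^2/N\ge\gamma^2\omega Y_k/N$, the claim follows. ∎

### A.4 Proof of Theorem 4: partial participation

The operator $\mathcal C'(z)=p^{-1}\beta_k^i\,\mathcal C_{\rm up}(z)$ is unbiased and satisfies $\mathbb E\|\mathcal C'(z)\|^2\le p^{-1}(1+\omega)\|z\|^2$. Its calls use independent randomness. PP2 is exactly (2) with uplink compressor $\mathcal C'$ and memory rate $p\alpha$. ∎

### A.5 Proof of Proposition 1: larger values of $\gamma\mu/\alpha$

**Part (a).** If $\gamma\mu\le6\rho$, the claim follows from (3). Otherwise $\rho=2\alpha/5$, and $\theta\ge1/2$ gives $\nu\omega\le2\alpha C=5\rho C$. By (6) and $\nu(1+\omega)\le A$,
$$\nu(|\xi|^2+\omega|\Delta|^2)\le2A(LD+\sigma^2)+2\nu\omega|e|^2 .$$
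Put $X_k=\mathbb E\|w_k-w_*\|^2$ and $n=2\gamma^2E/N$. The first line of (7), followed by (10), gives
$$X_{k+1}\le(1-\gamma\mu)X_k+n+5\rho\,\mathbb EV_k\le(1-\gamma\mu)X_k+6n+5\rho(1-\rho)^kV_0 .$$
Since $1-\gamma\mu+5\rho\le1-\rho$, induction yields $X_k\le(1-\rho)^kV_0+6n/(\gamma\mu)$.

**Parts (b)–(d).** We change the numbers in (8). Let $t>\theta$, $0<r\le2-t$ and $M\ge t$ satisfy $(M-t)(2-t-r)\ge(t-1)^2$. Then
$$t|m-e|^2+2[e,m-e]\le M|m|^2-r|e|^2,$$
because the difference is the nonnegative form $(M-t)|m|^2+2(t-1)[m,e]+(2-t-r)|e|^2$. Run Appendix A.1 with
$$\widetilde C=\frac{\nu\omega}{2\alpha(t-\theta)},\qquad\widetilde A=\nu+\alpha\widetilde C\max\{2t,M\}$$
in place of $C$ and $A$. Now $\nu\omega+2\alpha\widetilde C\theta=2\alpha\widetilde Ct$, so
$$R\le\widetilde A(|\xi|^2+2|m|^2)-2r\alpha\widetilde C|e|^2.$$
Hence, whenever $\gamma L(\nu+2\widetilde A/N)\le1$, inequality (3) holds with constants $\widetilde C$ and $\widetilde A\sigma^2$, and with $\rho=\min\{\gamma\mu,r\alpha\}$.

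For (b), choose $t\in(\theta,2-r)$ and $M$ large enough.

For (c), choose $t=r=M=1$. Then $\widetilde A=A$ and $\widetilde C=2C$. The factor $2$ is absorbed by the $1/N$ in (3) when $N\ge2$, and $B=0$ when $N=1$.

For (d), choose $t=\theta+\nu\omega/(2\alpha C')$, $r=\gamma\mu/\alpha$ and $M=2t$. The hypotheses give $2-t-r\ge t-1\ge0$, so this choice is allowed. It yields $\widetilde C=C'$ and $\widetilde A=\nu+2\alpha C't\le\nu+2\alpha C'(2t-1)=A'$. ∎
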